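# Fast online principal component analysis against adaptive adversaries and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** When matrices arrive sequentially, one often has to choose a subspace of dimension $k$ in $\mathbb R^n$ before seeing the next one. Matrix Hedge does so with the optimal regret, but it needs an eigendecomposition in every round. The known faster methods lose a power of $n$ in the regret, pay a power of the horizon $T$ in every round, or assume that the data ignore the past decisions. We give an algorithm with the optimal regret $O(k\sqrt{T\ln(n/k)})$, for $k\le n/2$, against adaptive adversaries. It uses $O(n^2k^{0.38})$ arithmetic operations in each round as soon as $T$ exceeds a fixed power of $\ln n$. For $k=1$, this is the cost of reading the input. As an application, we solve semidefinite programs with $m$ constraints to accuracy $\alpha$ in $\widetilde O((m+n^2)/\alpha^2)$ operations, removing a factor $\alpha^{-1/2}$ from the $n^2$ term in the bound of Garber and Hazan.

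## 1 Introduction

Principal component analysis is a basic tool for summarizing high-dimensional data. In its online version, a learner selects a subspace, observes a symmetric matrix, and earns the trace of this matrix on the subspace. Its regret is measured against the best fixed subspace in hindsight. Matrix Hedge and its capped version attain the minimax regret [17, 20], at the price of an $n\times n$ eigendecomposition per round.

Such learners are also used inside other algorithms, in particular for semidefinite programming [2, 4, 9]. The matrices are then produced by a second player, who reacts to the subspaces already chosen. A guarantee for sequences fixed in advance, that is, for an oblivious adversary, does not cover this situation. One needs a guarantee against adaptive adversaries.

Hazan, Kale and Warmuth [12] asked whether the regret of Matrix Hedge can be obtained in $O(n^2)$ time per round when $k=1$. Kotłowski and Warmuth [14] considered the corresponding target $O(kn^2)$ for general $k$. Perturbing the leader avoids the eigendecomposition, but the resulting regret bounds grow like $\sqrt n$ [10, 14]. For $k=1$, Allen-Zhu and Li [1] obtained a nearly optimal regret, and Carmon, Duchi, Sidford and Tian [4] the optimal one, with about $T^{1/4}$ matrix–vector products per round. A recent preprint [15] reaches a nearly optimal regret with one product per round and extends to larger $k$, but it treats oblivious adversaries. Against adaptive adversaries, the best costs we know of for the optimal regret are $\widetilde O(\min\{n^2T^{1/4},n^\omega\})$ for $k=1$ and $\widetilde O(n^\omega)$ for general $k$, where $\omega$ is the matrix multiplication exponent.

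We answer the question for adaptive adversaries and every $k$, with the regret measured as a function of the horizon. Two requirements have to be reconciled. Each round needs a new random subspace, since the adversary can penalize the old ones. Such subspaces are cheap only when many are computed together, and they are then out of date when they are used. We show that a delay of order $\sqrt{T/\ln(n/k)}$ rounds can be repaired by a well-conditioned eigenspace computation. With slightly shorter delays, the repair takes ten matrix products, and fast matrix multiplication absorbs the cost of sampling.

Section 2 sets up the problem and explains how subspaces are sampled. Section 3 defines the algorithms and states their guarantees. Section 4 gives the application to semidefinite programs, and Section 5 contains all the proofs.

## 2 Framework

### 2.1 General framework

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, and $\lambda_{1:k}(A)$ is the sum of the first $k$. Let $\mathcal P_k$ be the set of orthogonal projections of rank $k$, and let $P^\perp=I-P$. For an $n\times k$ matrix $Z$ of full rank, we set $\pi(Z)=Z(Z^TZ)^{-1}Z^T$.

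In round $t=1,\dots,T$, the learner outputs a random $P_t\in\mathcal P_k$ and receives a matrix $X_t$. With $S_t=X_1+\dots+X_t$, its regret is
$$R_T=\lambda_{1:k}(S_T)-\sum_{t=1}^T\operatorname{tr}(P_tX_t).$$
We work under two assumptions.

* **Assumption 1.** Each $X_t$ is symmetric and $\|X_t\|\le1$.
* **Assumption 2.** Each $X_t$ is a measurable function of $P_1,\dots,P_{t-1}$ and of a random seed of the adversary, which is independent of the learner's random numbers.

Assumption 2 is the adaptive model of [1, 4]. Losses are treated by changing the sign of $X_t$. We suppose $k\le n/2$, since otherwise one can replace $(P_t,X_t)$ by $(P_t^\perp,-X_t)$. We set
$$\Lambda=\ln(4en/k)\ge3 .$$
For large $T$, the minimax regret is of order $k\sqrt{T\Lambda}$ [17]. When $T<\Lambda$, every learner has $R_T\le2kT\le2k\sqrt{T\Lambda}$, so we suppose $T\ge\Lambda$.

Costs are counted in exact real arithmetic. Comparisons, exponentials, logarithms, and uniform or Gaussian draws also have unit cost. We fix $\omega\in(2,12/5]$ such that two $q\times q$ matrices can be multiplied in $O(q^\omega)$ operations. By [8], one may take $\omega=2.38$. A positive definite matrix can be inverted at the same cost [19]. Cutting the factors into square blocks shows that, for $q\le n$,
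$$\text{the product of an }n\times n\text{ and an }n\times q\text{ matrix costs }O(n^2q^{\omega-2}).\tag{1}$$
In the same way, $\pi(Z)$ can be computed in $O(n^2k^{\omega-2})$ operations.

### 2.2 Some recalls on Gaussian sketches of Matrix Hedge

Let $G$ be an $n\times k$ matrix with independent standard Gaussian entries. For symmetric $A$, we denote by $\mu_A$ the law of $\pi(e^{A/2}G)$, which is a matrix angular central Gaussian distribution [6]. We associate with it the potential
$$\Psi(A)=\mathbb E\ln\det(G^Te^AG)-\mathbb E\ln\det(G^TG).$$
For $k=1$, these are the sketch and the potential of [4]. That algorithm draws $P_t$ from $\mu_{\eta S_{t-1}}$, with a step $\eta$ of order about $T^{-1/2}$. The norm of $\eta S_{t-1}$ can be about $\sqrt T$, and the exponential is then approximated by a polynomial of degree about $T^{1/4}$. This degree is the extra cost that we want to remove.

### 2.3 How to sample many subspaces at once

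We use a variant of the random walk construction of Chebyshev approximations in [18]. Given $w>0$ and $\ell\ge3$, set
$$r=w/8,\qquad D=\left\lceil40\ell+13\sqrt{r\ell}\right\rceil .$$
Let $Y,Y'$ be independent Poisson variables with mean $r$, and let $\mathcal E$ be the event that both are within $D/2$ of $r$. With $\mathsf T_i$ the Chebyshev polynomials of the first kind, define
$$p(x)=\mathbb E\left[\mathsf T_{|Y-Y'|}(1+2x/w)\,\middle|\,\mathcal E\right].\tag{2}$$
This polynomial has degree at most $D$. We check in Section 5.2.1 that
$$|p(x)-e^{x/2}|\le e^{-9\ell}\ \text{ on }[-w,0],\qquad p(x)\ge1\ \text{ on }[0,\infty).\tag{3}$$
Its Chebyshev coefficients do not depend on the data. They are tabulated once, before the first round, in $O(D^2)$ operations.

If $\sigma$ is slightly above $\lambda_k(A)$, then $\pi(p(A-\sigma I)G)$ is close to $\pi(e^{A/2}G)$. No approximation of the exponential is needed above $\sigma$, because both subspaces almost contain the corresponding eigenvectors.

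To obtain $b$ independent samples, we place $b$ Gaussian matrices side by side and run the Chebyshev recurrence once. When $bk\le n$, the cost per sample is $O(Db^{\omega-3}n^2k^{\omega-2})$ by (1). For $D\approx T^{1/4}$ and $b\approx T^{1/2}$, the factor $Db^{\omega-3}$ is small because $\omega<5/2$.

## 3 Anchored leader methods

We first describe an ideal algorithm, which uses exact samples and exact eigenspaces, and then its fast version. Both divide time into blocks of length $b$, numbered $j=0,\dots,J-1$, the last one possibly shorter. Let $\Delta_j$ be the sum of the $X_t$ in block $j$. For a step $\eta>0$, we set
$$A_j=\eta(\Delta_0+\dots+\Delta_{j-1}),\qquad A_{-1}=A_0=0 .$$
For a round $t$ in block $j$, let $U_t=S_{t-1}-S_{jb}$ be the part of $\Delta_j$ already observed. Finally, $G_1,\dots,G_T$ are independent copies of $G$.

### 3.1 Ideal algorithm

#### 3.1.1 Definition of the algorithm

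Let $0<\gamma\le1/(4b)$ and $\eta=\gamma/4$. For $\Pi\in\mathcal P_k$ and symmetric $U$ with $\|U\|\le b$, let $Q(\Pi,U)$ be the projection onto the $k$ leading eigenvectors of $\Pi+\gamma U$. It is well defined: by Weyl's inequality, this matrix has $k$ eigenvalues at least $3/4$, and the others are at most $1/4$.

In a round $t$ of block $j$, the ideal algorithm plays
$$Q_t=Q(\Pi_t,U_t),\qquad\text{where }\ \Pi_t=\pi(e^{A_{j-1}/2}G_t).\tag{4}$$
It follows the leader of the current block, perturbed by the *anchor* $\Pi_t$. As usual for perturbed leaders facing adaptive adversaries [5], the perturbation is redrawn in each round. The anchors use $A_{j-1}$ rather than $A_j$, so that they can be prepared during the previous block.

#### 3.1.2 Regret results

The average of $Q_t$ over $G_t$ is
$$W_t=\int Q(\Pi,U_t)\,\mu_{A_{j-1}}(d\Pi),$$
which depends only on $X_1,\dots,X_{t-1}$. The following bound does not deteriorate with the block length, as long as $b\le1/(4\gamma)$.

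**Theorem 1.** *For every sequence satisfying Assumption 1,*
$$\lambda_{1:k}(S_T)-\sum_{t=1}^T\operatorname{tr}(W_tX_t)\le\frac{4k\Lambda}{\gamma}+2\gamma kT .$$

This is proved in Section 5.1. The error due to the age of the anchors and the profit from following the leader are governed by the same quadratic quantity. The choice $\gamma=4\eta$ makes the profit larger than the error, a cancellation similar to the one used for extragradient methods [16].

### 3.2 Fast algorithm

#### 3.2.1 Definition of the algorithm

Given $\delta\in(0,1)$, choose
$$\varepsilon=\sqrt{\Lambda/T},\qquad b=\lfloor\varepsilon^{-9/10}\rfloor,\qquad\gamma=\varepsilon/4,\qquad\eta=\varepsilon/16,$$
$$N=16n^2T/\delta,\qquad\ell=\ln N,\qquad w=2\eta T+12\ell ,$$
and let $p$ be the polynomial (2). Let $G'_0,G'_1,\dots$ be further independent copies of $G$, which serve only to locate $\lambda_k(A_j)$. Set $\sigma_0=9\ell$, and $Z_t=G_t$ for the rounds of block $0$. The algorithm performs two tasks.

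*Preparation.* During block $j$, with the work spread evenly over its rounds, compute
$$Z_t=p(A_j-\sigma_jI)G_t\quad\text{for all }t\text{ in block }j+1,\qquad Z'_j=p(A_j-\sigma_jI)G'_j,$$
and update the shift by
$$\sigma_{j+1}=\sigma_j-\ln\operatorname{tr}\left((Z_j'^TZ'_j)^{-1}\right)+9\ell.\tag{5}$$
Nothing is prepared during the last block.

*Prediction.* In round $t$, output
$$P_t=\pi\left((\pi(Z_t)+\gamma U_t)^{10}Z_t\right),\tag{6}$$
where the power is applied through ten successive products with $n\times k$ matrices.

If a Gram matrix is singular, the algorithm keeps the previous shift in (5), or outputs a fixed projection in (6).

#### 3.2.2 Regret and complexity results

**Theorem 2.** *Under Assumptions 1 and 2, the algorithm (6) satisfies, with probability at least $1-\delta$,*
$$R_T\le17k\sqrt{T\Lambda}+k\sqrt{2T\ln(2/\delta)} .$$
*If $\delta\le1/T$, then also $\mathbb E[R_T]\le17k\sqrt{T\Lambda}$. Furthermore, every round takes*
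$$O\left(\kappa\,n^2k^{\omega-2}\right)\text{ operations},\qquad\text{where }\ \kappa=1+(\Lambda/T)^{1/50}\ln(n/\delta).$$

This is proved in Section 5.2. The factor $\kappa$ is at most $2$ when $T\ge\Lambda\ln^{50}(n/\delta)$, and it is at most $1+\ln(n/\delta)$ for every horizon.

### 3.3 Comparison of the methods

The table compares guarantees for dense matrices against adaptive adversaries.

| Method | Rank | Order of the regret | Cost per round |
|---|---|---|---|
| Capped Matrix Hedge [17, 20] | $k$ | $k\sqrt{T\Lambda}$ | $\widetilde O(n^\omega)$ |
| Gaussian perturbations [14] | $k$ | $k\sqrt{nT}$ | $k$ leading eigenvectors |
| Rank-one sketch [4] | $1$ | $\sqrt{T\ln n}$ | $\widetilde O(n^2T^{1/4})$ |
| Theorem 2 | $k$ | $k\sqrt{T\Lambda}$ | $O(\kappa n^2k^{\omega-2})$ |

**Remark 3.1.** Theorem 2 concerns arithmetic complexity. With ordinary matrix multiplication, the same algorithm costs $\widetilde O(kn^2T^{1/4})$ per round. We do not analyze rounding errors, and for $k\ge2$ the entries of $Z_t$ can be exponentially large in $D$. We also do not prove the refinement, known for Matrix Hedge, in which $T$ is replaced by the loss of the best subspace.

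## 4 Semidefinite programs in sublinear time

Let $C_1,\dots,C_m$, with $m\ge2$, be symmetric matrices whose entries can be read at unit cost. Suppose that $\|C_i\|\le1$ and $\|C_i\|_F^2\le k$. We consider
$$v^*=\max_{W\in\mathcal W_k}\min_{i\le m}\operatorname{tr}(C_iW),\qquad\mathcal W_k=\{W:0\preceq W\preceq I,\ \operatorname{tr}W=k\}.$$
This is the convex relaxation of choosing a subspace that maximizes the smallest explained variance among $m$ groups.

For $k=1$, it is the semidefinite program studied by Garber and Hazan [9]. They reach accuracy $\alpha$ in time $\widetilde O(m/\alpha^2+n^2/\alpha^{5/2})$ for dense constraints, and they prove a lower bound of order $(m+n^2)/\alpha^2$ in the sublinear regime. We combine Theorem 2 with the sampling scheme of Clarkson, Hazan and Woodruff [7].

**Theorem 3.** *Let $\alpha\in(0,1)$ and $\kappa'=1+\alpha^{1/25}\ln n$. With probability at least $3/4$, one can compute $\overline W\in\mathcal W_k$ such that $\min_i\operatorname{tr}(C_i\overline W)\ge v^*-\alpha k$, using*
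$$O\left(\frac{(m+\kappa'n^2k^{\omega-2})\ln(mn)}{\alpha^2}\right)\text{ operations}.$$

This is proved in Section 5.3. For $k=1$, it closes the gap in [9] up to logarithmic factors.

## 5 Proofs

We often use the following facts. For $P,Q\in\mathcal P_k$ and $\|X\|\le1$,
$$\tfrac12\|P-Q\|_F^2=k-\operatorname{tr}(PQ)=\|Q^\perp P\|_F^2,\qquad|\operatorname{tr}((P-Q)X)|\le\sqrt{2k}\,\|P-Q\|_F.\tag{7}$$
The inequality holds because $P-Q$ has rank at most $2k$.

### 5.1 Proof of Theorem 1

#### 5.1.1 Properties of the potential

**Lemma 1.** *We have $\Psi(0)=0$ and $\Psi(A)\ge\lambda_{1:k}(A)-k\Lambda$.*

*Proof.* The first claim is immediate. By rotation invariance, we may take $A$ diagonal with decreasing entries. Let $G_{(1)}$ consist of the first $k$ rows of $G$. Discarding the other rows gives
$$\det(G^Te^AG)\ge e^{\lambda_{1:k}(A)}\det(G_{(1)})^2 .$$
By Gram–Schmidt, $\det(G_{(1)})^2$ is a product of variables with laws $\chi^2_1,\dots,\chi^2_k$. Since $\mathbb E\ln\chi_1^2=-1.27\ldots$, concavity of the logarithm gives
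$$\mathbb E\ln\chi_i^2\ge\ln i+\mathbb E\ln\chi^2_1\ge\ln(i/4).$$
Using $k!\ge(k/e)^k$, we get $\mathbb E\ln\det(G_{(1)})^2\ge k\ln(k/(4e))$. Finally, $\mathbb E\ln\det(G^TG)\le k\ln n$ by Jensen's inequality. ∎

The next lemma controls the change of the potential and the displacement of the subspaces by a single quantity,
$$V(A,B)=\int\|P^\perp BP\|_F^2\,\mu_A(dP).$$
The linear flow in its proof is standard for transporting Gaussian measures [3], and it also appears in quantum belief propagation [11]. Sign symmetry was used for sketches of Matrix Hedge in [1, 4].

**Lemma 2.** *Let $A,B$ be symmetric with $\|B\|\le1/3$. There is a coupling of $P\sim\mu_A$ and $P'\sim\mu_{A+B}$ such that*
$$\mathbb E\|P'-P\|_F^2\le V(A,B).$$
*Moreover,*
$$\Psi(A+B)-\Psi(A)\le\mathbb E\operatorname{tr}(PB)+V(A,B).$$

*Proof.* **Construction of the coupling.** For $s\in[0,1]$, let $\Sigma_s=e^{A+sB}$. Let $M_s$ be the unique solution of
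$$M_s\Sigma_s+\Sigma_sM_s=\dot\Sigma_s .$$
It is symmetric, deterministic and smooth in $s$. Define $Z_s$ by $Z_0=e^{A/2}G$ and $\dot Z_s=M_sZ_s$.

The columns of $Z_s$ are independent centered Gaussian vectors. Their covariance solves the same linear differential equation as $\Sigma_s$, with the same initial value, so it equals $\Sigma_s$. Hence $P_s=\pi(Z_s)$ has law $\mu_{A+sB}$. Differentiation gives
$$\dot P_s=P_s^\perp M_sP_s+P_sM_sP_s^\perp,\qquad\frac{d}{ds}\ln\det(Z_s^TZ_s)=2\operatorname{tr}(P_sM_s).\tag{8}$$
These derivatives are bounded by deterministic constants, so we may differentiate under expectations.

**Speed of the flow.** Fix $s$, and work in an orthonormal eigenbasis of $A+sB$, with eigenvalues $a_i$. The derivative of the exponential has entries
$$(\dot\Sigma_s)_{ij}=B_{ij}\frac{e^{a_i}-e^{a_j}}{a_i-a_j},$$
with the usual limit when $a_i=a_j$. Therefore
$$(M_s)_{ij}=c_{ij}B_{ij},\qquad c_{ij}=\frac{\tanh((a_i-a_j)/2)}{a_i-a_j}\in\left(0,\tfrac12\right],\qquad c_{ii}=\tfrac12 .$$

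In this basis, the law of $P_s$ is invariant under conjugation by diagonal sign matrices. In particular, $\mathbb E[P_s]$ is diagonal. With $\psi(s)=\Psi(A+sB)$, equation (8) then gives
$$\psi'(s)=\mathbb E\operatorname{tr}(P_sB).$$

Consider the positive semidefinite bilinear form on symmetric matrices
$$\langle U,U'\rangle_s=\mathbb E\operatorname{tr}\left((P_s^\perp UP_s)^T(P_s^\perp U'P_s)\right).$$
It is invariant under the same conjugations. Write $B=B^0+\sum_{i<j}B^{ij}$, where $B^0$ is diagonal and $B^{ij}$ keeps only the entries $(i,j)$ and $(j,i)$. For any two of these terms, some sign matrix preserves one and changes the sign of the other. The terms are therefore orthogonal for this form.

Set $v(s)=\langle B,B\rangle_s$. Since $M_s=\frac12B^0+\sum_{i<j}c_{ij}B^{ij}$, we obtain
$$\langle M_s,M_s\rangle_s\le v(s)/4.\tag{9}$$
By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E\|\dot P_s\|_F^2=2\langle M_s,M_s\rangle_s\le v(s)/2,\qquad\psi''(s)=2\langle M_s,B\rangle_s\le v(s).\tag{10}$$

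**Stability of $v$.** We omit the index $s$ on $P$. From $v(s)=\mathbb E[\operatorname{tr}(PB^2)-\operatorname{tr}(PBPB)]$, we get
$$v'(s)=\mathbb E\operatorname{tr}\left(\dot P(B^2-2BPB)\right).$$
By (8), only the off-diagonal blocks of $B^2-2BPB$ contribute. The block
$$P^\perp(B^2-2BPB)P=(P^\perp BP^\perp)(P^\perp BP)-(P^\perp BP)(PBP)$$
has Frobenius norm at most $2\|B\|\,\|P^\perp BP\|_F$. With (9), this gives
$$|v'(s)|\le2\cdot\tfrac12\sqrt{v(s)}\cdot2\|B\|\sqrt{v(s)}=2\|B\|v(s).$$
By Grönwall's lemma, $v(s)\le e^{2/3}v(0)\le2V(A,B)$.

The first claim now follows from (10) and $\|P_1-P_0\|_F^2\le\int_0^1\|\dot P_s\|_F^2\,ds$. The second follows from (10) and Taylor's formula for $\psi$. ∎

#### 5.1.2 Gain within one block

For $\Pi\in\mathcal P_k$ and symmetric $U$, define
$$F(\Pi,U)=\max_{Q\in\mathcal P_k}\left\{\operatorname{tr}(QU)-\frac1{2\gamma}\|Q-\Pi\|_F^2\right\}.$$
By (7), the expression in braces equals $(\operatorname{tr}(QH)-k)/\gamma$, where $H=\Pi+\gamma U$. When $\|U\|\le b$, the maximizer is thus $Q_*=Q(\Pi,U)$. In an eigenbasis of $H$, every $Q\in\mathcal P_k$ satisfies
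$$\operatorname{tr}((Q_*-Q)H)\ge(\lambda_k(H)-\lambda_{k+1}(H))\sum_{i\le k}(1-Q_{ii})\ge\tfrac14\|Q-Q_*\|_F^2.\tag{11}$$

**Lemma 3.** *Let $\Pi,P\in\mathcal P_k$, and let $U,X$ be symmetric with $\|U\|\le b$ and $\|X\|\le1$. Then:*

(i) $F(\Pi,U+X)\le F(\Pi,U)+\operatorname{tr}(Q(\Pi,U)X)+2\gamma k$;

(ii) $F(\Pi,U)\ge\operatorname{tr}(PU)+\frac\gamma3\|P^\perp UP\|_F^2-\frac1\gamma\|P-\Pi\|_F^2$;

(iii) $\|Q(\Pi,U)-Q(P,U)\|_F\le2\|\Pi-P\|_F$.

*Proof.* (i) Let $Q\in\mathcal P_k$ and $d=\|Q-Q_*\|_F$. By (11) and (7), the objective defining $F(\Pi,U+X)$ takes at $Q$ a value at most
$$F(\Pi,U)+\operatorname{tr}(Q_*X)+\sqrt{2k}\,d-\frac{d^2}{4\gamma}.$$
The last two terms sum to at most $2\gamma k$.

(ii) Since $k\le n/2$, a singular value decomposition gives an orthonormal basis $u_1,\dots,u_k$ of the range of $P$ and orthonormal vectors $v_1,\dots,v_k$ in its kernel such that $P^\perp Uu_i=h_iv_i$. Here $0\le h_i\le\|U\|$ and $\sum_ih_i^2=\|P^\perp UP\|_F^2$.

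Put $\tau=\gamma/2$, and let $Q$ project onto the span of the orthogonal vectors $u_i+\tau h_iv_i$. Then
$$\|Q-P\|_F^2=\sum_{i\le k}\frac{2\tau^2h_i^2}{1+\tau^2h_i^2},\qquad\operatorname{tr}((Q-P)U)\ge\sum_{i\le k}\frac{(2\tau-2\tau^2\|U\|)h_i^2}{1+\tau^2h_i^2}.$$
As $\gamma\|U\|\le1/4$, it follows that
$$\operatorname{tr}((Q-P)U)-\frac1\gamma\|Q-P\|_F^2\ge\sum_{i\le k}\frac{\gamma(1-\gamma\|U\|)h_i^2}{2(1+\tau^2h_i^2)}\ge\frac\gamma3\sum_{i\le k}h_i^2 .$$
We use this $Q$ in the definition of $F$, together with $\frac12\|Q-\Pi\|_F^2\le\|Q-P\|_F^2+\|P-\Pi\|_F^2$.

(iii) Let $Q_*'=Q(P,U)$. Adding the inequalities (11) for the two anchors gives
$$\tfrac12\|Q_*-Q'_*\|_F^2\le\operatorname{tr}((Q_*-Q_*')(\Pi-P)).$$
The claim follows from the Cauchy–Schwarz inequality. ∎

#### 5.1.3 Summation over the blocks

Fix the sequence $X_1,\dots,X_T$. Set $V_j=V(A_j,\Delta_j)$ and $V_{-1}=0$, and let $b_j$ be the length of block $j$. Since $\eta b\le1/16$, Lemma 2 applies to each increment $\eta\Delta_j$.

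For a given $j$, it provides a coupling of $\Pi\sim\mu_{A_{j-1}}$ and $P\sim\mu_{A_j}$ with $\mathbb E\|P-\Pi\|_F^2\le\eta^2V_{j-1}$. For $j=0$, we take $P=\Pi$. We sum Lemma 3(i) over the block, using $F(\Pi,0)=0$, and take expectations. Applying Lemma 3(ii) and then the second part of Lemma 2, we obtain
$$\begin{aligned}\sum_{t\text{ in block }j}\operatorname{tr}(W_tX_t)+2\gamma kb_j&\ge\mathbb E F(\Pi,\Delta_j)\\&\ge\mathbb E\operatorname{tr}(P\Delta_j)+\frac\gamma3V_j-\frac{\eta^2}\gamma V_{j-1}\\&\ge\frac{\Psi(A_{j+1})-\Psi(A_j)}\eta+\frac\gamma{12}V_j-\frac\gamma{16}V_{j-1}.\end{aligned}$$
After summation over $j$, the terms involving the $V_j$ have a nonnegative total. Hence
$$\sum_{t=1}^T\operatorname{tr}(W_tX_t)\ge\frac{\Psi(\eta S_T)}{\eta}-2\gamma kT .$$
Lemma 1 and $\eta=\gamma/4$ complete the proof. ∎

### 5.2 Proof of Theorem 2

#### 5.2.1 Verification of the properties of the polynomial

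For $|s|\le1$, we have $\mathbb Ee^{s(Y-r)}=e^{r(e^s-1-s)}\le e^{rs^2}$. Take $s=\min\{1,\sqrt{10\ell/r}\}$, so that $rs^2\le10\ell$ and $sD/2\ge20\ell$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le4e^{-10\ell}$.

For $x\in[-w,0]$, write $1+2x/w=\cos\theta$. Without conditioning,
$$\mathbb E\,\mathsf T_{|Y-Y'|}(\cos\theta)=\mathbb E\cos((Y-Y')\theta)=e^{2r(\cos\theta-1)}=e^{x/2}.$$
The integrand is bounded by $1$. Conditioning therefore changes its mean by at most $2\mathbb P(\mathcal E^c)\le8e^{-10\ell}\le e^{-9\ell}$. Finally, every $\mathsf T_i$ is at least $1$ on $[1,\infty)$. This proves (3).

#### 5.2.2 Accuracy of the anchors

For an $(n-k)\times k$ matrix $K$, let $\Gamma(K)=\pi\binom{I}{K}$ be the projection onto its graph. Then
$$\|\Gamma(K)-\Gamma(K')\|_F\le\sqrt2\,\|K-K'\|_F.\tag{12}$$
Indeed, $\binom IK(I+K^TK)^{-1/2}$ has orthonormal columns, and $\Gamma(K')^\perp\binom IK=\Gamma(K')^\perp\binom0{K-K'}$. Hence $\|\Gamma(K')^\perp\Gamma(K)\|_F\le\|K-K'\|_F$, and (7) applies.

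For each symmetric $A$, fix measurably an orthonormal eigenbasis, ordered by decreasing eigenvalues. In this basis, split $G$ into its first $k$ rows $G_{(1)}$ and its other rows $G_{(2)}$. We call $G$ *regular for $A$* if
$$\|G\|_F\le N\qquad\text{and}\qquad\|G_{(1)}^{-1}\|_F\le N .$$
The norm of a row of $G_{(1)}^{-1}$ is the inverse of the distance from a column of $G_{(1)}$ to the span of the others. This distance is distributed as the absolute value of a standard Gaussian variable. If $G$ is independent of $A$, Markov's inequality and a union bound thus give
$$\mathbb P(G\text{ is not regular for }A)\le\frac{nk}{N^2}+\frac{k^{3/2}}N\le\frac{n^2}N.\tag{13}$$

**Lemma 4.** *Suppose that $\|A\|\le\eta T$, that $6\ell\le\sigma-\lambda_k(A)\le12\ell$, and that $G$ is regular for $A$. Then $Z=p(A-\sigma I)G$ has full rank, and*
$$\|\pi(Z)-\pi(e^{A/2}G)\|_F\le\frac6N,\qquad\left|\sigma-\ln\operatorname{tr}\left((Z^TZ)^{-1}\right)-\lambda_k(A)\right|\le2\ell+\ln4 .$$

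*Proof.* Write $\lambda_i=\lambda_i(A)$, $d_i=e^{(\lambda_i-\sigma)/2}$ and $\tilde d_i=p(\lambda_i-\sigma)$. We have $N^{-6}\le d_k\le N^{-3}$ and $\lambda_i-\sigma\ge-w$ for all $i$. By (3),

* if $\lambda_i\le\sigma$, then $|\tilde d_i-d_i|\le N^{-9}\le N^{-3}d_k$;
* if $\lambda_i>\sigma$, then $d_i\ge1$ and $\tilde d_i\ge1$.

In particular, $\tilde d_i\ge d_k/2$ for $i\le k$, and $|\tilde d_i|\le2d_k$ for $i\ge k$. The first of these bounds shows that $Z$ has full rank.

Let $i\le k<j$. If $\lambda_i\le\sigma$, then $d_j\le d_i$ gives
$$\left|\frac{\tilde d_j}{\tilde d_i}-\frac{d_j}{d_i}\right|\le\frac{|\tilde d_j-d_j|+|\tilde d_i-d_i|}{\tilde d_i}\le4N^{-3}.$$
If $\lambda_i>\sigma$, the same difference is at most $|\tilde d_j|+d_j\le3N^{-3}$.

The ranges of $Z$ and $e^{A/2}G$ are the graphs of two matrices. These are obtained by multiplying the entries of $G_{(2)}G_{(1)}^{-1}$ by $\tilde d_j/\tilde d_i$ and by $d_j/d_i$, respectively. Since $\|G_{(2)}G_{(1)}^{-1}\|_F\le N^2$, inequality (12) proves the first bound.

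For the second bound, note that $Z^TZ\succeq\frac14d_k^2G_{(1)}^TG_{(1)}$. There is also a unit vector $x\in\mathbb R^k$ such that the first $k-1$ coordinates of $Gx$ vanish, and it satisfies $\|Zx\|\le2d_kN$. Consequently,
$$\frac1{4N^2d_k^2}\le\operatorname{tr}\left((Z^TZ)^{-1}\right)\le\frac{4N^2}{d_k^2}.$$
We take logarithms and use $\ln d_k^2=\lambda_k-\sigma$. ∎

#### 5.2.3 Accuracy of the predictions

Suppose that $Z_t$ has full rank. Set $\widetilde\Pi=\pi(Z_t)$, $H=\widetilde\Pi+\gamma U_t$, $\widetilde Q=Q(\widetilde\Pi,U_t)$ and $\rho=\gamma b\le\varepsilon^{1/10}/4$. In an eigenbasis, $H=\operatorname{diag}(H_1,H_2)$, where $H_1$ has size $k$, $\|H_1^{-1}\|\le(1-\rho)^{-1}$ and $\|H_2\|\le\rho$.

Since $H$ commutes with $\widetilde Q$, we have
$$\widetilde Q^\perp\widetilde\Pi=H\widetilde Q^\perp\widetilde\Pi-\gamma\widetilde Q^\perp U_t\widetilde\Pi .$$
Hence $\|\widetilde Q^\perp\widetilde\Pi\|\le\rho/(1-\rho)\le\varepsilon^{1/10}/3$. The range of $Z_t$ is therefore the graph of a matrix $K$ with $\|K\|\le1$. The range of $H^{10}Z_t$ is the graph of $H_2^{10}KH_1^{-10}$, whose spectral norm is at most $3^{-10}\varepsilon$. By (12),
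$$\|P_t-Q(\pi(Z_t),U_t)\|_F\le\sqrt{2k}\,3^{-10}\varepsilon.\tag{14}$$

#### 5.2.4 Regret against an adaptive adversary

We run the fast algorithm, and we define $\Pi_t$, $Q_t$ and $W_t$ from the resulting sequence $(X_t)$ and the same matrices $G_t$.

**Independence.** Let $\mathcal F_{t-1}$ be generated by the seed of the adversary, all the $G'_j$, and $G_1,\dots,G_{t-1}$. Although $G_t$ is drawn early, it affects no output before round $t$. By Assumption 2 and induction, $X_1,\dots,X_t$ are $\mathcal F_{t-1}$-measurable. Since $G_t$ is independent of $\mathcal F_{t-1}$,
$$\mathbb E[\operatorname{tr}(Q_tX_t)\mid\mathcal F_{t-1}]=\operatorname{tr}(W_tX_t).\tag{15}$$
Similarly, $G'_j$ affects no output before block $j+2$, so it is independent of $A_j$.

**Control of the shifts.** Let $\mathcal G$ be the event that, for every $j\le J-2$, the matrix $G'_j$ and the matrices $G_t$ of block $j+1$ are regular for $A_j$. By (13),
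$$\mathbb P(\mathcal G^c)\le2Tn^2/N=\delta/8 .$$

On $\mathcal G$, we have $6\ell\le\sigma_j-\lambda_k(A_j)\le12\ell$ for all $j$. This is clear for $j=0$. If it holds for $j$, then (5), Lemma 4 and $\|A_{j+1}-A_j\|\le1/16$ give
$$|\sigma_{j+1}-9\ell-\lambda_k(A_{j+1})|\le2\ell+\ln4+\tfrac1{16}\le3\ell ,$$
so it holds for $j+1$.

On $\mathcal G$, Lemma 4 therefore gives $\|\pi(Z_t)-\Pi_t\|_F\le6/N$ in every round. In block $0$, the two projections are equal.

**Decomposition of the regret.** We write
$$R_T=\underbrace{\lambda_{1:k}(S_T)-\sum_t\operatorname{tr}(W_tX_t)}_{\mathcal R_1}+\underbrace{\sum_t\operatorname{tr}((W_t-Q_t)X_t)}_{\mathcal R_2}+\underbrace{\sum_t\operatorname{tr}((Q_t-P_t)X_t)}_{\mathcal R_3}.$$

Theorem 1 holds for every sequence, so it applies to the realized one. It gives $\mathcal R_1\le16.5\,k\sqrt{T\Lambda}$.

By (15), $\mathcal R_2$ is a sum of martingale differences, each conditionally contained in an interval of length $2k$. Thus $\mathbb E[\mathcal R_2]=0$. By the Azuma–Hoeffding inequality, $\mathcal R_2\le k\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$.

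On $\mathcal G$, inequalities (7) and (14) and Lemma 3(iii) give
$$\mathcal R_3\le T\sqrt{2k}\left(\sqrt{2k}\,3^{-10}\varepsilon+\frac{12}N\right)\le0.1\,k\sqrt{T\Lambda},$$
where we used $T/N\le1/64$ and $\sqrt{T\Lambda}\ge3$. Together, these bounds prove the high-probability statement.

Outside $\mathcal G$, we still have $\mathcal R_3\le2kT$. If $\delta\le1/T$, this adds at most $k/4\le0.1\,k\sqrt{T\Lambda}$ to the expectation, which proves the bound on $\mathbb E[R_T]$.

#### 5.2.5 Number of operations

Updating $S_t$ and $U_t$ costs $O(n^2)$ per round. By (1), the prediction (6) costs $O(n^2k^{\omega-2})$.

The preparation applies a polynomial of degree at most $D$ to at most $(b+1)k$ columns. There are two cases.

* If $(b+1)k\le n$, we run the Chebyshev recurrence on all these columns together. By (1), this costs $O(Dn^2(bk)^{\omega-2})$.
* If $(b+1)k>n$, we run it on the identity matrix. This costs $O(Dn^\omega)$, which is again $O(Dn^2(bk)^{\omega-2})$. We then multiply the result by each Gaussian matrix, at a total cost $O(bn^2k^{\omega-2})$.

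The update (5) costs $O(n^2k^{\omega-2})$. Dividing the work among $b$ rounds, the cost of a round is
$$O\left((1+Db^{\omega-3})\,n^2k^{\omega-2}\right).$$

Since $\eta T=\Lambda/(16\varepsilon)$ and $\Lambda\le\ell$, we have $w\le13\ell/\varepsilon$ and $D=O(\ell\varepsilon^{-1/2})$. Moreover, $b\ge\varepsilon^{-9/10}/2$ and $3-\omega\ge3/5$. Therefore
$$Db^{\omega-3}=O\left(\ell\,\varepsilon^{-1/2+27/50}\right)=O\left(\ell\,\varepsilon^{1/25}\right).$$
Finally, $T=\Lambda/\varepsilon^2$ gives $\ell=O(\ln(n/\delta)+\ln(1/\varepsilon))$, and $\varepsilon^{1/25}\ln(1/\varepsilon)$ is bounded. Hence $1+Db^{\omega-3}=O(\kappa)$. ∎

### 5.3 Proof of Theorem 3

Take $T=\lceil c\ln(mn)/\alpha^2\rceil$, where $c$ is a large absolute constant, and $\beta=\sqrt{\ln m/T}$. We run the fast algorithm with $\delta=1/T$, on matrices $X_t$ defined below. Write $g_t(i)=\operatorname{tr}(C_iP_t)/k$.

**Estimation of the constraints.** Once $P_t$ is known, draw a position $(a,a')$ with probability $(P_t)_{aa'}^2/k$. For each $i$, the ratio $(C_i)_{aa'}/(P_t)_{aa'}$ has conditional mean $g_t(i)$ and conditional second moment at most $\|C_i\|_F^2/k\le1$.

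Let $\hat g_t(i)$ be this ratio clipped to $[-1/\beta,1/\beta]$. Its conditional second moment is at most $1$, and its conditional mean is within $\beta$ of $g_t(i)$.

**Choice of the matrices.** Let $q_t$ be the probability vector with coordinates proportional to $\exp(-\beta\sum_{s<t}\hat g_s(i))$. Draw $i_t$ from $q_t$ with fresh randomness, and set $X_t=C_{i_t}$. Assumptions 1 and 2 hold, and $\mathbb E[g_t(i_t)]=\mathbb E\langle q_t,g_t\rangle$. The output is $\overline W=\frac1T\sum_tP_t$, which belongs to $\mathcal W_k$.

**Accuracy.** We have $e^x\le1+x+x^2$ for $|x|\le1$. Applying this to the successive normalizing constants of $q_t$ gives the usual bound for exponential weights,
$$\sum_t\langle q_t,\hat g_t\rangle\le\min_i\sum_t\hat g_t(i)+\frac{\ln m}\beta+\beta\sum_t\sum_iq_t(i)\hat g_t(i)^2 .$$
The same inequality shows that $\exp(\beta(\hat g_t(i)-g_t(i)))$ has conditional mean at most $e^{2\beta^2}$. By Jensen's inequality,
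$$\mathbb E\max_i\sum_t(\hat g_t(i)-g_t(i))\le\frac{\ln m}\beta+2\beta T .$$
Combining these two inequalities with the bounds on the bias and the second moment, we get
$$\mathbb E\min_i\sum_tg_t(i)\ge\mathbb E\sum_tg_t(i_t)-6\sqrt{T\ln m}.$$
Moreover,
$$k\sum_tg_t(i_t)=\lambda_{1:k}\Big(\sum_tC_{i_t}\Big)-R_T\ge Tv^*-R_T .$$
For $c$ large enough, Theorem 2 then yields
$$\mathbb E\left[v^*-\min_i\operatorname{tr}(C_i\overline W)\right]\le\frac{k(17\sqrt\Lambda+6\sqrt{\ln m})}{\sqrt T}\le\frac{\alpha k}4 .$$
The variable inside the expectation is nonnegative, so Markov's inequality gives the required probability.

**Cost.** Besides the work of the learner, each round takes $O(m+n^2)$ operations. Since $\varepsilon\le\alpha$ and $\delta=1/T$, the last estimate of Section 5.2.5 gives $\kappa=O(\kappa')$. Tabulating $p$ costs $O(\ell^2/\varepsilon)=O(n^2T)$. Summing over the $T$ rounds gives the stated bound. ∎
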